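# Exact convergence criteria for Yosida-regularized inertial dynamics under Hardy-type and critical stability conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which parameters all trajectories of $\ddot x+\gamma(t)\dot x+A_{\lambda(t)}(x)=0$ converge weakly to a zero of $A$, for every maximally monotone operator $A$ with a zero, in every Hilbert space. Let $\Gamma(t)=\int_t^{+\infty}\exp(-\int_t^s\gamma)\,ds$, which must be finite. For continuous parameters satisfying a weighted Hardy inequality, we prove that this happens if and only if $\int\Gamma\min(\lambda,1/\lambda)\,dt=+\infty$. The Hardy inequality follows from the main hypothesis of Attouch and Cabot, and also from $\limsup\Gamma^2/\lambda<1$. The criterion allows $\lambda(t)\to0$, where their results give only ergodic convergence. At the threshold, for slowly varying parameters with $\Gamma^2/\lambda-1$ tending to zero and square integrable for $dt/\Gamma$, the criterion becomes $\int\lambda^4\,dt/\Gamma=+\infty$. As an application, we classify all pairs $\gamma=\alpha t^q$, $\lambda=\beta t^r$ with $q>-1$.

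**Key words:** damped inertial dynamics; Hardy inequality; maximally monotone operators; time-dependent viscosity; weak convergence; Yosida regularization.

**AMS subject classification.** 34G20, 37N40, 47H05, 90C25.

## 1. INTRODUCTION

Let $A$ be a maximally monotone operator on a real Hilbert space $\mathcal H$. For $\mu>0$, write $J_\mu=(I+\mu A)^{-1}$ for its resolvent and $A_\mu=(I-J_\mu)/\mu$ for its Yosida regularization. We study the system
$$(\mathrm{RIMS})_{\gamma,\lambda}\qquad \ddot x(t)+\gamma(t)\dot x(t)+A_{\lambda(t)}(x(t))=0,\qquad t\ge t_0,$$
of Attouch and Cabot [3]. The functions $\gamma\ge0$ and $\lambda>0$ are always assumed continuous. By the Cauchy–Lipschitz theorem, Cauchy data at any time determine a unique $\mathcal C^2$ solution on $[t_0,+\infty[$; see [3, Proposition 2.1].

**Definition.** The pair $(\gamma,\lambda)$ is *universally convergent* if, for every $\mathcal H$ and every maximally monotone $A$ with $\operatorname{zer}A\ne\emptyset$, every solution converges weakly to a zero of $A$.

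### 1.1. Background on the dynamics

*1.1.1. The damping coefficient.* Put $p(t)=\exp\int_{t_0}^t\gamma$. The choice $A=0$ shows that universal convergence requires
$$(H_0)\qquad \int_{t_0}^{+\infty}\frac{ds}{p(s)}<+\infty .$$
**We assume $(H_0)$ throughout.** We use the function $\Gamma$ of [2, 3] and a ratio $b$:
$$\Gamma(t)=p(t)\int_t^{+\infty}\frac{ds}{p(s)},\qquad b(t)=\frac{\Gamma(t)^2}{\lambda(t)}.$$
Note that $\dot\Gamma=\gamma\Gamma-1$.

For constant parameters, $b=1/(\lambda\gamma^2)$. In this case Attouch and Maingé [5] proved convergence when $b<1$, and used a planar rotation to show that it can fail when $b>1$. Boţ and Csetnek [8] treated a fixed cocoercive operator with monotone time-dependent coefficients.

*1.1.2. The regularization parameter.* Attouch and Peypouquet [6] coupled $\gamma=\alpha/t$ with $\lambda=\beta t^2$. The reference result for general parameters contains the following statement.

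**Theorem** (Attouch and Cabot [3, Theorem 2.3]). *Let $\gamma,\lambda$ be differentiable. Suppose that, for some $\varepsilon\in\,]0,1[$ and all large $t$,*
$$(H_1)\qquad (1-\varepsilon)\lambda\gamma\ge\Big(1+\Big|\frac d{dt}(\lambda\gamma)\Big|\Big)\Gamma,$$
*and that*
$$(H_2)\quad \frac{\lambda(t)}{p(t)}\int_{t_0}^t\frac p\lambda\,ds=\mathcal O(\Gamma(t)),\quad |\dot\lambda|=\mathcal O(\Gamma);\qquad (H_3)\quad \int_{t_0}^{+\infty}\frac\Gamma\lambda\,dt=+\infty .$$
*If $\operatorname{zer}A\neq\emptyset$, then $\lambda(t)A_{\lambda(t)}(x(t))\to0$. If also $\inf\lambda>0$, the pair is universally convergent.*

When $\lambda(t)\to0$, Part B of [3] gives convergence of averages of the trajectory.

The later results known to us concern particular families of parameters. Attouch and László [4] and Boţ and Hulett [9] studied $\gamma=\alpha/t$, $\alpha>1$, with a Newton-like correction term. Marcavillaca and Roldán [12] considered $\gamma=\alpha t^q$, $\lambda=\beta t^{-2q}$, with $-1\le q\le0$ and $\alpha>1$. They proved weak convergence when $\alpha^2\beta>1$ if $q>-1$, and when $(\alpha-1)^2\beta>1$ if $q=-1$. For general operators, all these results are sufficient conditions, with a strict margin from the threshold and with $\lambda$ bounded away from zero.

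### 1.2. Contributions

Our main result, Theorem 2.4, assumes a Hardy inequality $(S_1)$, which follows from $(H_1)$ and also from $\limsup b<1$. Under $(S_1)$, universal convergence is **equivalent** to
$$(I_1)\qquad \int_{t_0}^{+\infty}\Gamma(t)\min\Big(\lambda(t),\frac1{\lambda(t)}\Big)\,dt=+\infty .$$
Differentiability, condition $(H_2)$ and the lower bound on $\lambda$ all disappear. For small $\lambda$, condition $(I_1)$ plays the role of the Brézis–Lions condition $\sum\lambda_n^2=+\infty$ for the proximal algorithm [11].

We then examine the threshold $b=1$.

- If $b$ is bounded, $(b-1)_+\in L^2(dt/\Gamma)$ and $\inf\lambda>0$, universal convergence is equivalent to $(H_3)$ (Theorem 3.1).
- If the lower bound on $\lambda$ is replaced by $\inf b>0$ and a slow variation assumption, the exact criterion is $\int[(1-b)_+\lambda^2+\lambda^4]\,dt/\Gamma=+\infty$. We also obtain rates for $A_{\lambda(t)}(x(t))$ (Theorem 3.2).
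- If $\gamma\Gamma\to1$ and $\liminf b>1$, universal convergence fails (Theorem 4.1).

These results decide every pair $(\alpha t^q,\beta t^r)$ with $q>-1$. On the line $r=-2q$, universal convergence holds exactly for $q\le1/3$ if $\alpha^2\beta>1$, exactly for $q\le1/7$ if $\alpha^2\beta=1$, and never if $\alpha^2\beta<1$.

We do not classify all continuous pairs. For instance, we have no criterion for irregular parameters with $b\to1$ and $\lambda\to0$.

### 1.3. Organization of the paper

Part A establishes the criterion $(I_1)$. Part B deals with the threshold and with the instability beyond it. Part C applies the results to explicit parameters. The appendices recall facts on resolvents and prove a differential inequality used twice in Part B.

## PART A: DYNAMICS UNDER A HARDY CONDITION

## 2. CONVERGENCE RESULTS

### 2.1. A change of time

Fix $t_1\ge t_0$ and set $\tau=\int_{t_1}^tds/\Gamma(s)$. The function $\Gamma/p$ tends to zero and has logarithmic derivative $-1/\Gamma$. Hence $e^{-\tau}$ is a constant multiple of $\Gamma/p$, and $\tau$ ranges over $[0,+\infty[$ for $t\ge t_1$. For $\gamma=\alpha/t$, this is the rescaling used in [1].

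We keep the same letters for functions of $t$ and of $\tau$, and write $'=d/d\tau=\Gamma\,d/dt$. The spaces $L^1,L^2,L^4$, and integrals written without a differential, refer from now on to $d\tau=dt/\Gamma$. The letter $C$ denotes constants that may change from line to line.

Along a solution, put
$$c=\Gamma^2=b\lambda,\qquad v=A_\lambda(x),\qquad R=\lambda v,\qquad \xi=x-R,$$
$$y=x+x',\qquad \eta=y-\xi=x'+R .$$
Then $v\in A(\xi)$. Since $x''=\Gamma^2\ddot x+\Gamma(\gamma\Gamma-1)\dot x$, the system becomes
$$y'=x''+x'=-cv=-bR. \tag{1}$$
With $m=\min(\lambda,1)$, condition $(I_1)$ reads $\int_0^\infty bm^2=+\infty$, and $(H_3)$ reads $\int_0^\infty b=+\infty$.

We write $\mathcal Kf(\tau)=\int_0^\tau e^{s-\tau}f(s)\,ds$. For $f\ge0$ we have $\int_0^T\mathcal Kf\le\int_0^Tf$. If $f\in L^1$, then $\mathcal Kf(\tau)\to0$ as $\tau\to+\infty$.

### 2.2. The stability condition

Our hypothesis is a weighted Hardy inequality, of the type studied in [13], with constant less than one.

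$(S_1)$ *There are $t_1\ge t_0$ and $\theta\in\,]0,1[$ such that, for all $T>t_1$ and all real $w\in\mathcal C^1([t_1,T])$ with $w(t_1)=0$,*
$$\int_{t_1}^T\Gamma w^2\,dt\le\theta\int_{t_1}^T\Gamma\lambda(\dot w+\gamma w)^2\,dt .$$

The function $\varphi=\Gamma w$ satisfies $\varphi'+\varphi=\Gamma^2(\dot w+\gamma w)$. Writing this quantity as $bf$ shows that $(S_1)$ is equivalent to
$$\int_0^T\big(\mathcal K(bf)\big)^2\le\theta\int_0^Tbf^2\qquad\text{for all }T>0\text{ and all continuous }f. \tag{2}$$

**Proposition 2.1.** *Each of the following conditions implies $(S_1)$:*

(a) $\displaystyle\limsup_{t\to+\infty}\Big(\int_t^{+\infty}\frac{ds}{p(s)}\Big)\Big(\int_{t_0}^t\frac{p(s)}{\lambda(s)}\,ds\Big)<1$;

(b) $\limsup_{t\to+\infty}b(t)<1$;

(c) *$\gamma$ and $\lambda$ are differentiable and satisfy $(H_1)$.*

*Proof.* A change of variables gives $\mathcal Kb=\frac{\Gamma(t)}{p(t)}\int_{t_1}^t\frac p\lambda\,ds$. Under (a) or (b), we can therefore choose $t_1$ so that $\mathcal Kb\le\theta<1$. The Cauchy–Schwarz inequality gives
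$$\big(\mathcal K(bf)\big)^2\le\mathcal Kb\cdot\mathcal K(bf^2), \tag{3}$$
and (2) follows by integration.

For (c), we adapt the integration by parts of [3]. Choose $t_1$ so that $(H_1)$ holds on $[t_1,+\infty[$. There $g=\lambda\gamma$ is locally Lipschitz, $g\ge\Gamma$, and $g-\Gamma\dot g\ge\Gamma+\varepsilon g\ge(1+\varepsilon)\Gamma$. Using $\dot\Gamma=\gamma\Gamma-1$ and dropping a nonnegative boundary term, we obtain
$$\int_{t_1}^T\Gamma\lambda(\dot w+\gamma w)^2dt\ge\int_{t_1}^T\Gamma g\,(\gamma w^2+2w\dot w)\,dt\ge\int_{t_1}^T(g-\Gamma\dot g)w^2dt .$$
So $(S_1)$ holds with $\theta=1/(1+\varepsilon)$. $\square$

### 2.3. The distance to the graph

In [3], condition $(H_2)$ serves to control the derivative of $\lambda A_\lambda(x)$. We work instead with the functionals
$$F_\mu(y)=\inf\big\{\|y-u\|^2+\mu^2\|w\|^2:\ (u,w)\in\operatorname{gph}A\big\},\qquad\mu>0,$$
which have the form of the $K$-functionals of interpolation theory. The estimate in (ii) below is the key step, and it is uniform in $\mu$.

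**Lemma 2.2.** *Let $\mu>0$ and $y\in\mathcal H$.*

(i) *The function $\sqrt{F_\mu}$ is $1$-Lipschitz, and $\|y-J_\mu y\|^2\le5F_\mu(y)$.*

(ii) *For every $(\xi,v)\in\operatorname{gph}A$,*
$$\limsup_{k\downarrow0}\frac{F_\mu(y-kv)-F_\mu(y)}k\le6\|v\|\,\|y-\xi\| .$$

*Proof.* (i) The number $\sqrt{F_\mu(y)}$ is the distance from $(y,0)$ to $\operatorname{gph}(\mu A)$, which gives the first claim. If $w\in A(u)$, the nonexpansive map $I-J_\mu$ sends $u+\mu w$ to $\mu w$. Hence $\|y-J_\mu y\|\le\|y-u\|+2\mu\|w\|$, and the Cauchy–Schwarz inequality gives the second claim.

(ii) Replacing $(A,v,k)$ by $(\mu A,\mu v,k/\mu)$, we may assume that $\mu=1$. Write $F=F_1$, $\rho=\sqrt{F(y)}$ and $d=\|y-\xi\|$. Then $\rho\le d+\|v\|$.

Suppose first that $\|v\|\le d$. By (i), $F(y-kv)\le(\rho+k\|v\|)^2$. So the upper limit is at most $2\rho\|v\|\le4d\|v\|$.

Suppose now that $\|v\|>d$. Given $k>0$, choose $(u,w)\in\operatorname{gph}A$ with $\|y-u\|^2+\|w\|^2\le F(y)+k^2$. Set $u_k=J_ku$, $w_k=A_ku$ and $\Delta=v-w_k$. Then $w_k\in A(u_k)$, $u=u_k+kw_k$, and
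$$\|w_k\|\le\|w\|\le\rho+k,\qquad\|\Delta\|\le3\|v\|+k .$$
Monotonicity gives $\langle\Delta,\xi-u_k\rangle\ge0$. Since $y-u=(y-\xi)+(\xi-u_k)-kw_k$, it follows that
$$\langle\Delta,y-u\rangle\ge-\|\Delta\|(d+k\|w_k\|).$$
We now test $F(y-kv)$ with the pair $(u_k,w_k)$:
$$F(y-kv)\le\|y-u-k\Delta\|^2+\|w_k\|^2\le F(y)+k^2+2k\|\Delta\|(d+k\|w_k\|)+k^2\|\Delta\|^2 .$$
The right-hand side is at most $F(y)+6k\|v\|d+\mathcal O(k^2)$. $\square$

### 2.4. The convergence criterion

The necessity of $(I_1)$ requires no stability assumption. As in [5, 6], the test operator is a rotation.

**Proposition 2.3.** *Let $\mathcal H=\mathbb C\simeq\mathbb R^2$ and $Ax=ix$. If $(I_1)$ fails, some solution does not converge to $0$, the only zero of $A$.*

*Proof.* Here $R=\frac{i\lambda}{1+i\lambda}x$, so $\langle R,x\rangle=\frac{\lambda^2}{1+\lambda^2}|x|^2\le m^2|x|^2$. By (1), the function $h=\frac12|x|^2$ satisfies $h''+h'\ge-2bm^2h$.

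Choose $T$ with $\int_T^\infty bm^2\le\frac14$, and take the solution with $x(T)=1$, $x'(T)=0$. Suppose that $h\to0$. Then $h$ attains its maximum $M>0$ over $[T,+\infty[$ at some $s$, and $h'(s)=0$, even if $s=T$. Integrating the differential inequality twice from $s$ gives
$$h(\tau)\ge M-2M\int_s^\infty bm^2\ge M/2\qquad\text{for all }\tau\ge s,$$
a contradiction. $\square$

We can now state the main result.

**Theorem 2.4.** *Let $\gamma,\lambda$ be continuous and satisfy $(H_0)$ and $(S_1)$. Let $A$ be maximally monotone with $\operatorname{zer}A\ne\emptyset$, and let $x$ be a solution of $(\mathrm{RIMS})_{\gamma,\lambda}$. Then:*

(i) $\displaystyle\int_{t_0}^{+\infty}\Gamma\big(\|\dot x\|^2+\lambda\|A_\lambda(x)\|^2\big)dt<+\infty$, *and* $\Gamma(t)\dot x(t)\to0$.

(ii) *For each $z\in\operatorname{zer}A$, the distance $\|x(t)-z\|$ has a finite limit.*

(iii) *If $(I_1)$ holds, then $A_\mu(x(t))\to0$ for every fixed $\mu>0$, and $x(t)$ converges weakly to a zero of $A$.*

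(iv) *If $(H_3)$ holds and $\lambda$ is differentiable with $\dot\lambda\le C_0\Gamma$ for large $t$, for some $C_0\ge0$, then $\lambda(t)A_{\lambda(t)}(x(t))\to0$.*

*Moreover, $(\gamma,\lambda)$ is universally convergent if and only if $(I_1)$ holds.*

*Proof.* (i) Let $z\in\operatorname{zer}A$ and $h=\frac12\|x-z\|^2$. Cocoercivity gives $\langle R,x-z\rangle\ge\|R\|^2$. From (1) we therefore obtain
$$h''+h'\le\|x'\|^2-b\|R\|^2, \tag{4}$$
$$\|x'\|\le e^{-\tau}\|x'(0)\|+\mathcal K(b\|R\|). \tag{5}$$
Set $N(T)=\int_0^Tb\|R\|^2$ and fix $\theta_1\in\,]\theta,1[$. By (5) and (2),
$$\int_0^T\|x'\|^2\le\Big(\|x'(0)\|+\sqrt{\theta N(T)}\Big)^2\le C+\theta_1N(T).$$
Integrating (4) gives $h'(T)+h(T)\le C-(1-\theta_1)N(T)$. If the nondecreasing function $N$ were unbounded, $h'$ would tend to $-\infty$, contradicting $h\ge0$. Thus $b\|R\|^2$ and $\|x'\|^2$ belong to $L^1$. This is the integral estimate in (i).

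The function $b$ may be unbounded, but it is bounded on average. Indeed, by approximation, (2) applies to the indicator function $f$ of $[s,s+1]$. With $B=\int_s^{s+1}b$, we have $\mathcal K(bf)(\tau)\ge e^{s-\tau}B$ for $\tau\ge s+1$. Hence $B^2/(2e^2)\le\theta B$, so that $B\le2e^2$ for every $s\ge0$. Consequently
$$L:=\sup_{\tau\ge0}\int_0^\infty e^{-|s-\tau|}b(s)\,ds<+\infty .$$
By (5) and (3),
$$\|x'\|^2\le2e^{-2\tau}\|x'(0)\|^2+2L\,\mathcal K(b\|R\|^2).$$
This shows that $x'=\Gamma\dot x\to0$. Fubini's theorem gives $\int_0^\infty b\,\mathcal K(b\|R\|^2)\le L\int_0^\infty b\|R\|^2$. So we also have
$$b\big(\|x'\|^2+\|R\|^2+\|\eta\|^2\big)\in L^1. \tag{6}$$

(ii) By (4), $h'\le e^{-\tau}|h'(0)|+\mathcal K(\|x'\|^2)$. The right-hand side is in $L^1$ and $h\ge0$, so $h$ has a finite limit.

(iii) The curve $y$ is $\mathcal C^1$, with $y'=-cv$ and $v\in A(\xi)$. By Lemma 2.2, $F_\mu\circ y$ is locally Lipschitz, and its upper right derivative is at most
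$$g:=6c\|v\|\,\|y-\xi\|=6b\|R\|\,\|\eta\| .$$
By (6), $g\in L^1$. Hence, for all $\mu>0$ and $0\le s\le\tau$,
$$F_\mu(y(\tau))\le F_\mu(y(s))+\int_s^\infty g. \tag{7}$$
On the other hand, testing $F_\mu(y)$ with $(\xi,v)$ gives
$$F_\mu(y)\le\|\eta\|^2+\frac{\mu^2}{\lambda^2}\|R\|^2. \tag{8}$$
By (6) and (8), $bm^2F_\mu(y)\in L^1$. Condition $(I_1)$ then forces $\liminf F_\mu(y)=0$, and (7) improves this to $F_\mu(y)\to0$.

Lemma 2.2 (i) yields $y-J_\mu y\to0$. Since $y-x=x'\to0$, we get $x-J_\mu x=\mu A_\mu(x)\to0$. Weak convergence follows from (ii) and Lemma A.1, applied to the pairs $(J_\mu x,A_\mu x)$.

(iv) The hypotheses give $\int_0^\infty b=+\infty$, and $(\ln\lambda)'\le C_0b$ for large $\tau$. For large $\tau$, define $\tau_-<\tau$ by $\int_{\tau_-}^\tau b=1$. Then $\tau_-\to+\infty$, and $\lambda(\tau)\le e^{C_0}\lambda(s)$ for $s\in[\tau_-,\tau]$.

Apply (7) and (8) with $\mu=\lambda(\tau)$, multiply by $b(s)$, and integrate over $s\in[\tau_-,\tau]$. This gives
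$$F_{\lambda(\tau)}(y(\tau))\le\int_{\tau_-}^\infty\big(b\|\eta\|^2+e^{2C_0}b\|R\|^2+g\big)\longrightarrow0 .$$
Hence $\|R\|\le\|x'\|+\sqrt{5F_\lambda(y)}\to0$.

The final assertion follows from (iii) and Proposition 2.3. $\square$

**Remark 2.5.** When $\inf\lambda>0$, conditions $(I_1)$ and $(H_3)$ are equivalent. By Proposition 2.1 (c), Theorem 2.4 therefore contains the theorem quoted in Section 1.1.2. It also shows that $(H_2)$ can be deleted from the weak convergence statement of that theorem.

## PART B: DYNAMICS AT AND BEYOND THE THRESHOLD

## 3. CONVERGENCE AT THE THRESHOLD

We now replace $(S_1)$ by a condition that admits $b\equiv1$, and even a small excess over $1$:
$$(S_2)\qquad \sup b<+\infty\quad\text{and}\quad\int_{t_0}^{+\infty}(b-1)_+^2\,\frac{dt}\Gamma<+\infty .$$
The $L^2$ estimate on $x'$ will be replaced by an $L^4$ estimate.

### 3.1. Continuous parameters

**Theorem 3.1.** *Let $\gamma,\lambda$ be continuous and satisfy $(H_0)$ and $(S_2)$.*

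(i) *If $z\in\operatorname{zer}A$, then along every solution $\|x-z\|$ has a finite limit, $x'\to0$, the functions $R$ and $\eta$ are bounded, and*
$$(1-b)_+\|x'\|^2+b\|\eta\|^2+\|x'\|^4+b\|R\|^4\in L^1. \tag{9}$$

(ii) *If $\inf\lambda>0$, the pair is universally convergent if and only if $(H_3)$ holds.*

*Proof.* (i) Let $E=\frac12\|y-z\|^2+\frac12\|x'\|^2$. When $\gamma=\lambda=1$, this is the Lyapunov function of [5]. By (1) and cocoercivity,
$$E'=-b\langle R,x-z\rangle-2b\langle R,x'\rangle-\|x'\|^2\le(b-1)\|x'\|^2-b\|\eta\|^2. \tag{10}$$
Moreover, $x''=(b-1)x'-b\eta$. Since $b$ is bounded, Lemma B.1 applies with
$$X=x-z,\quad G=E,\quad D=(1-b)_+\|x'\|^2+b\|\eta\|^2,\quad\delta=(b-1)_+,\quad\psi=0 .$$
Thus $E$ converges, $x'\to0$, $D\in L^1$ and $x'\in L^4$. It follows that $\|x-z\|$ converges. As $\|R\|\le\|x-z\|$, both $R$ and $\eta$ are bounded. Finally, $R=\eta-x'$ gives $b\|R\|^4\le C(b\|\eta\|^2+\|x'\|^4)$.

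(ii) Necessity follows from Proposition 2.3. For sufficiency, let $\mu=\inf\lambda$ and $\rho=\|y-J_\mu y\|$. By Appendix A,
$$\rho\le\|x'\|+2\|R\|,\qquad |\rho'|\le\|y'\|=b\|R\|\quad\text{a.e.}$$
In view of (9), both $(\rho^4)'$ and $b\rho^4$ belong to $L^1$. So $\rho$ has a limit, which is zero by $(H_3)$. Hence $x-J_\mu x\to0$, and Lemma A.1 applies. $\square$

### 3.2. Slowly varying parameters

To let $\lambda$ vanish at the threshold, we impose some regularity.

$(V)$ *The functions $\gamma,\lambda$ are $\mathcal C^1$, $\inf b>0$, and $\gamma\Gamma$ has bounded variation on $[t_0,+\infty[$. Moreover, $\kappa:=|\gamma\Gamma-1|+\Gamma|\dot\lambda|/\lambda$ tends to $0$ and satisfies $\int_{t_0}^{+\infty}\kappa^2\,dt/\Gamma<+\infty$.*

**Theorem 3.2.** *Assume $(H_0)$, $(S_2)$ and $(V)$, and set*
$$\Theta_2(t)=\int_{t_0}^t(1-b)_+\lambda^2\,\frac{ds}\Gamma,\qquad\Theta_4(t)=\int_{t_0}^t\lambda^4\,\frac{ds}\Gamma .$$

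(i) *The pair is universally convergent if and only if*
$$(I_2)\qquad\Theta_2(+\infty)+\Theta_4(+\infty)=+\infty .$$

(ii) *Let $n\in\{2,4\}$ and suppose that $\Theta_n(+\infty)=+\infty$. If $\operatorname{zer}A\neq\emptyset$, every solution satisfies*
$$\|A_{\lambda(t)}(x(t))\|=o\big(\Theta_n(t)^{-1/n}\big).$$

*Proof.* *Step 1: an almost decreasing speed.* The speed decreases along the orbits of a contraction semigroup [10]. We prove a second-order substitute for this fact. Set
$$a=1+\frac{c'}c=2\gamma\Gamma-1,\qquad\ell=\frac{\lambda'}\lambda,\qquad W=\frac{x'}c,\qquad G=\frac12\|v\|^2+\frac12\|W'\|^2 .$$
By $(V)$, both $a-1$ and $\ell$ are $\mathcal O(\kappa)$, and $a'\in L^1$. The curves $v$ and $\xi$ are locally Lipschitz (Appendix A). By (1), almost everywhere,
$$W'=-aW-v,\qquad W''=-aW'-a'W-v',\qquad\xi'=\lambda(bW-\ell v-v').$$

Put $k=b/a+\ell$ and $j=b/a+\ell/2$. We restrict attention to large times. Then $a$ and $k$ lie between positive constants, both $k$ and $j$ equal $b+\mathcal O(\kappa)$, and $\|W\|^2\le CG$.

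The monotonicity of $A$ gives $\langle\xi',v'\rangle\ge0$. Substituting $W=-(v+W')/a$, we find
$$k\langle v,v'\rangle\le-\|v'\|^2-\frac ba\langle W',v'\rangle .$$
Divide by $k$, add $\langle W',W''\rangle$, and complete the square using $k+b/a=2j$. This yields
$$G'\le-\frac1k\|v'+jW'\|^2+\Big(\frac{j^2}k-a\Big)\|W'\|^2-a'\langle W,W'\rangle .$$
We also have
$$W''=-(v'+jW')+(j-a)W'-a'W .$$
The coefficients $j^2/k-a$ and $j-a$ both equal $b-1+\mathcal O(\kappa)$. Hence Lemma B.1 applies with $X=W$ and
$$D=\frac1k\|v'+jW'\|^2+(1-b)_+\|W'\|^2,\qquad\delta=(b-1)_++C\kappa,\qquad\psi=C|a'| .$$
It provides $s_0$ such that
$$G(\tau)\le4G(s)\qquad\text{for }s_0\le s\le\tau. \tag{11}$$

*Step 2: sufficiency and rates.* Let $\operatorname{zer}A\ne\emptyset$. Since $\lambda W=x'/b$, $\lambda v=\eta-x'$ and $\inf b>0$, we have $\lambda^2G\le C(\|x'\|^2+\|\eta\|^2)$. By Theorem 3.1 (i), $\eta$ is bounded and belongs to $L^2$. So (9) gives
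$$(1-b)_+\lambda^2G+\lambda^4G^2\in L^1. \tag{12}$$
Under $(I_2)$ this forces $\liminf G=0$, and then $G\to0$ by (11). Since $\ell$ is bounded, (11) and (12) also give
$$\lambda(\tau)^4G(\tau)^2\le C\int_{\tau-1}^\tau\lambda^4G^2\longrightarrow0 .$$
Thus $v\to0$ and $x-\xi=\lambda v\to0$. Theorem 3.1 (i) and Lemma A.1 yield weak convergence to a zero.

For $s\ge s_0$, (11) gives $G(\tau)^2\int_s^\tau\lambda^4\le16\int_s^\infty\lambda^4G^2$. If $\Theta_4(+\infty)=+\infty$, let first $\tau$ and then $s$ tend to infinity. We obtain $G^2\Theta_4\to0$, which is (ii) for $n=4$. The same argument with the first term of (12) gives $G\Theta_2\to0$ when $\Theta_2(+\infty)=+\infty$.

*Step 3: necessity.* Suppose that $(I_2)$ fails. Then $\lambda\in L^4$, and $\lambda\to0$ because $\ell$ is bounded. We work at times where $\lambda\le1$.

Take $Ax=ix$ on $\mathbb C$, and $z=0$. Then $R=\nu x$ with $\nu=i\lambda/(1+i\lambda)$. Since $\operatorname{Re}\nu=|\nu|^2$, equality holds in (10). Differentiating $\eta=x'+\nu x$ gives
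$$\eta'+(1-\nu)\eta=\phi x,\qquad\phi:=\nu'-\nu^2+(1-b)\nu .$$
Here $\operatorname{Re}(1-\nu)\ge\frac12$, and
$$|\phi|^2\le3\big(\kappa^2+\lambda^4+(1-b)_+\lambda^2+(b-1)_+^2\big)\in L^1 .$$

Consider the solution with $x(T)=1$ and $\eta(T)=0$, and suppose that it tends to $0$. By Theorem 3.1 (i), $E\to0$. So $E$ attains its maximum $M>0$ over $[T,+\infty[$ at some $s$. Since $|x|^2\le4E$, variation of constants and Young's convolution inequality give
$$\int_T^\infty|\eta|^2\le16M\int_T^\infty|\phi|^2 .$$
Also $|x'|^2\le2|\eta|^2+8\lambda^2M$. The equality in (10) now yields
$$M=-\int_s^\infty E'\le\int_T^\infty\big((1-b)_+|x'|^2+b|\eta|^2\big)\le CM\int_T^\infty\big(|\phi|^2+(1-b)_+\lambda^2\big),$$
with $C$ independent of $T$. For large $T$ this is impossible. $\square$

## 4. NONCONVERGENCE BEYOND THE THRESHOLD

**Theorem 4.1.** *Universal convergence fails, already for a bounded skew-adjoint linear operator, in each of the following cases:*

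(i) *$(H_0)$ holds, $\gamma\Gamma\to1$ and $\liminf b>1$;*

(ii) *$t_0=2$, $\gamma\equiv1$ and $\lambda(t)=1-t^{-\sigma}$, with $0<\sigma<1/2$.*

*Proof.* *Step 1: slow rotations.* Take $Ax=i\omega x$ on $\mathbb C$, with $\omega>0$, and put $\epsilon=\omega c$. Equation (1) reads
$$x''+x'+\frac{i\epsilon}{1+i\epsilon/b}\,x=0 .$$
Let $0<\epsilon_0\le1/8$. Consider an interval with left endpoint $T$ on which $b\ge1$, $\epsilon\le\epsilon_0$ and $|c'/c|\le\epsilon_0$. Let $\chi$ solve
$$\chi'+\chi=f:=-\frac{c'}c(1+\chi)+i\epsilon(1+\chi)^2-\frac{i\epsilon/b}{1+i\epsilon/b},\qquad\chi(T)=0 .$$
As long as $|\chi|\le1$, we have $|f|\le7\epsilon_0$. Hence $\chi$ exists on the whole interval, and $|\chi|\le7\epsilon_0$ there.

By substitution, $\zeta=-i\epsilon(1+\chi)$ solves the Riccati equation
$$\zeta'+\zeta+\zeta^2+\frac{i\epsilon}{1+i\epsilon/b}=0 .$$
So $x(\tau)=\exp\int_T^\tau\zeta$ is the solution with $x(T)=1$ and $x'(T)=-i\epsilon(T)$. Taking real parts, we see that $u=\ln|x|$ satisfies
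$$u''+u'\ge\epsilon^2P,\qquad P:=\operatorname{Re}\big((1+\chi)^2\big)-1/b,\qquad u(T)=u'(T)=0 .$$
Therefore, on this interval,
$$\ln|x(\tau)|\ge\int_T^\tau(1-e^{s-\tau})\,\epsilon(s)^2P(s)\,ds. \tag{13}$$

*Step 2: superposition.* Suppose that, with $T$ fixed, there are frequencies $\omega_n\to0$ whose solutions satisfy $\sup_{\tau\ge T}|x_n(\tau)|\to+\infty$. After extraction, we may assume that these suprema exceed $4^n$.

On $\ell^2(\mathbb N;\mathbb C)$, viewed as a real space, the operator $A=\operatorname{diag}(i\omega_n)$ is bounded and skew-adjoint, hence maximally monotone. The family $(2^{-n}x_n)_n$ has square-summable Cauchy data at $T$, so it is a solution for $A$. It is unbounded, and therefore does not converge weakly.

*Step 3: case* (i). Here $c'/c=2(\gamma\Gamma-1)\to0$. Fix $b_0\in\,]1,\liminf b[$. Choose $\epsilon_0$ so small that $\operatorname{Re}((1+\chi)^2)-1/b_0\ge d>0$ whenever $|\chi|\le7\epsilon_0$. Then choose $T$ such that $b\ge b_0$ and $|c'/c|\le\epsilon_0$ on $[T,+\infty[$.

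If $c$ is bounded, take $\omega=\epsilon_0/\sup c$. By (13), $|x|\ge1$ on $[T,+\infty[$, so $x$ does not tend to the only zero of $A$.

Otherwise, for $n>c(T)$, let $\tau_n$ be the first time after $T$ at which $c=n$, and let $\omega_n=\epsilon_0/n$. Then $\tau_n\to+\infty$, and (13) gives
$$\ln|x_n(\tau_n)|\ge d\epsilon_0^2\int_0^{\tau_n-T}(1-e^{-s})\Big(\frac{c(\tau_n-s)}{c(\tau_n)}\Big)^2ds .$$
For each fixed $s$, the quotient tends to $1$. By Fatou's lemma the integral tends to infinity, and Step 2 applies.

*Step 4: case* (ii). Here $\Gamma=c=1$, so we may take $\tau=t$, $T=2$ and $\epsilon=\epsilon_0=\omega$. From $|\chi|\le7\omega$ we get
$$|\operatorname{Re}f|\le\omega\,\big|\operatorname{Im}\big((1+\chi)^2\big)\big|+\omega^2\le29\omega^2 .$$
Hence $|\operatorname{Re}\chi|\le29\omega^2$, and
$$P\ge1-2|\operatorname{Re}\chi|-|\chi|^2-\lambda\ge t^{-\sigma}-107\omega^2 .$$
Take $\omega_n^2=n^{-\sigma}/214$. Then $P\ge n^{-\sigma}/2$ on $[2,n]$, and (13) gives
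$$\ln|x_n(n)|\ge(n-3)\,n^{-2\sigma}/428\longrightarrow+\infty .$$
Step 2 concludes the proof. $\square$

**Remark 4.2.** For $\sigma>1/2$, the pair in (ii) is universally convergent by Theorem 3.1, although $\lambda\gamma^2<1$ at all times. Case (ii) shows that the exponent $2$ in $(S_2)$ cannot be replaced by a larger one. The value $\sigma=1/2$ is not decided here.

## PART C: EXPLICIT PARAMETERS

## 5. APPLICATION TO PARTICULAR DAMPING AND REGULARIZATION FUNCTIONS

We begin with the dampings considered in [3, Section 3]. No assumption on the variation of $\lambda$ is needed.

**Corollary 5.1.** *Let $\gamma>0$ be differentiable, with $\dot\gamma/\gamma^2\to-c_0$ for some $c_0\in[0,1[$. Let $\lambda>0$ be continuous, with $\liminf\lambda\gamma^2>(1-c_0)^{-2}$. Then $(\gamma,\lambda)$ is universally convergent if and only if*
$$\int_{t_0}^{+\infty}\frac{\min(\lambda,1/\lambda)}\gamma\,dt=+\infty .$$

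*Proof.* By [3, Proposition 3.1 (i)], the assumption on $\gamma$ implies $(H_0)$ and $\Gamma\sim1/((1-c_0)\gamma)$. Hence $\limsup b<1$, and we apply Proposition 2.1 and Theorem 2.4. $\square$

For power laws with $q>-1$, the three regimes cover all cases.

**Corollary 5.2.** *Let $\gamma(t)=\alpha t^q$ and $\lambda(t)=\beta t^r$ for $t\ge t_0>0$, where $\alpha,\beta>0$, $q>-1$ and $r\in\mathbb R$. The pair is universally convergent if and only if one of the following holds:*

(a) $2q+r>0$ *and* $q+|r|\le1$;

(b) $2q+r=0$, $\alpha^2\beta>1$ *and* $q\le1/3$;

(c) $2q+r=0$, $\alpha^2\beta=1$ *and* $q\le1/7$.

*In case* (c), *if $\operatorname{zer}A\ne\emptyset$, then $\|A_{\lambda(t)}(x(t))\|$ is $o(t^{(7q-1)/4})$ for $q<1/7$, and $o((\ln t)^{-1/4})$ for $q=1/7$.*

*Proof.* Let $\Lambda(t)=\alpha t^{q+1}/(q+1)$. Condition $(H_0)$ holds, and the substitution $u=\Lambda(s)-\Lambda(t)$ gives
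$$\gamma(t)\Gamma(t)=\int_0^{+\infty}e^{-u}\Big(1+\frac u{\Lambda(t)}\Big)^{-q/(q+1)}du .$$
So $\gamma\Gamma$ is monotone and equals $1+\mathcal O(t^{-q-1})$. In particular,
$$\Gamma\sim\frac{t^{-q}}\alpha,\qquad b=\frac{1+\mathcal O(t^{-q-1})}{\alpha^2\beta\,t^{2q+r}} .$$

Suppose that $2q+r>0$, or that $2q+r=0$ and $\alpha^2\beta>1$. Then $\lim b<1$, so Theorem 2.4 applies. Condition $(I_1)$ means $q+|r|\le1$. When $r=-2q$ and $q>-1$, this is equivalent to $q\le1/3$.

Suppose that $2q+r<0$, or that $2q+r=0$ and $\alpha^2\beta<1$. Then $\liminf b>1$, and Theorem 4.1 (i) excludes universal convergence.

In the remaining case, $\kappa+|b-1|=\mathcal O(t^{-q-1})$. This function is square integrable for $dt/\Gamma$, because $\int^{+\infty}t^{-q-2}dt<+\infty$. So $(S_2)$ and $(V)$ hold. Since $(1-b)_+\lambda^2\le(1-b)^2+\lambda^4$, condition $(I_2)$ reduces to $\Theta_4(+\infty)=+\infty$. Finally, $\lambda^4/\Gamma\sim\alpha\beta^4t^{-7q}$. Theorem 3.2 gives the criterion $q\le1/7$ and the rates. $\square$

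**Remark 5.3.** Corollary 3.4 of [3] gives weak convergence in the part of (a) and (b) where $r\ge0$. Corollary 5.2 adds the part where $r<0$, which in the $(q,r)$ plane is the triangle with vertices $(0,0)$, $(1,0)$ and $(1/3,-2/3)$. It also adds the critical family (c), and excludes every other pair with $q>-1$.

## APPENDIX A. RESOLVENTS AND WEAK CONVERGENCE

We use the following standard facts about a maximally monotone operator [7, 10].

- The operator $A_\mu$ is $\mu$-cocoercive and has the same zeros as $A$. Both $J_\mu$ and $I-J_\mu$ are nonexpansive, and $A_\mu x\in A(J_\mu x)$.
- If $w\in A(u)$, then $J_\mu(u+\mu w)=u$ and $\|A_\mu u\|\le\|w\|$.
- The graph of $A$ is sequentially closed for weak convergence in the first variable and strong convergence in the second.

The first two facts give $J_\mu x=J_\nu(x-(\mu-\nu)A_\mu x)$ for $\mu,\nu>0$, and hence
$$\|J_\mu x-J_\nu x\|\le|\mu-\nu|\,\|A_\mu x\| .$$
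Thus $(\mu,x)\mapsto A_\mu x$ is locally Lipschitz, and $\|x-J_\nu x\|\le2\|x-J_\mu x\|$ when $\nu\le\mu$.

**Lemma A.1.** *Suppose that $\operatorname{zer}A\ne\emptyset$ and that $\|x(t)-z\|$ has a finite limit for every $z\in\operatorname{zer}A$. Suppose also that there are $(u(t),w(t))\in\operatorname{gph}A$ with $x(t)-u(t)\to0$ and $w(t)\to0$. Then $x(t)$ converges weakly to a zero of $A$.*

*Proof.* By the closedness of the graph, every weak sequential cluster point of $x(t)$ is a zero of $A$. Together with the first hypothesis, this is what Opial's lemma [15] requires. $\square$

## APPENDIX B. AN AUXILIARY DIFFERENTIAL INEQUALITY

The next proof uses the integration by parts behind the Gagliardo–Nirenberg inequality $\|X'\|_{L^4}^2\le3\|X\|_{L^\infty}\|X''\|_{L^2}$; see [14].

**Lemma B.1.** *On a half-line $[\tau_0,+\infty[$, let $X$ be an $\mathcal H$-valued $\mathcal C^1$ curve with locally Lipschitz derivative, and let $G\ge0$ be locally Lipschitz. Let $D,\delta,\psi\ge0$ be measurable, with $\delta\in L^2$ and $\psi\in L^1$. Suppose that, almost everywhere,*
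$$\|X\|^2+\|X'\|^2\le CG,\qquad G'+D\le\delta\|X'\|^2+\psi G,$$
$$\|X''\|\le C\big(\sqrt D+(\delta+\psi)\sqrt G\big).$$
*Then there is $s_0$ such that $G(\tau)\le4G(s)$ for $s_0\le s\le\tau$. Moreover, $G$ has a finite limit, $D\in L^1$, $X'\in L^4$ and $X'\to0$.*

*Proof.* The second hypothesis shows that $D$ is locally integrable. Take $s$ so large that
$$\varepsilon_s:=\|\delta\|_{L^2(s,\infty)}+\|\psi\|_{L^1(s,\infty)}\le1 .$$
For $T>s$, set
$$M=\max_{[s,T]}G,\qquad N=\int_s^TD,\qquad Q=\Big(\int_s^T\|X'\|^4\Big)^{1/2}.$$
The constants below do not depend on $s$ or $T$. Integration by parts and the Cauchy–Schwarz inequality give
$$Q^2\le\Big[\|X'\|^2\langle X',X\rangle\Big]_s^T+3\int_s^T\|X'\|^2\|X''\|\,\|X\|\le C\big(M^2+Q\sqrt{MN}+QM\big).$$
Hence $Q\le C(M+N)$. For $\tau\in[s,T]$, the second hypothesis then yields
$$G(\tau)+\int_s^\tau D\le G(s)+\varepsilon_s(Q+M)\le G(s)+C_1\varepsilon_s(M+N).$$
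So $M$ and $N$ are each bounded by the right-hand side. Choose $s_0$ such that $\varepsilon_{s_0}\le1$ and $C_1\varepsilon_{s_0}\le\frac14$. Then $M+N\le4G(s)$ whenever $s_0\le s<T$. This proves the first claim.

Letting $T\to+\infty$, we see that $G$ is bounded, $D\in L^1$ and $X'\in L^4$. Consequently $G'$ is bounded above by an integrable function, so $G$ converges. Finally,
$$\big|(\|X'\|^3)'\big|\le3\|X'\|^2\|X''\|\in L^1 .$$
Thus $\|X'\|$ has a limit, which is zero because $X'\in L^4$. $\square$
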